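\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title{A Short Proof of Equilibrium Existence for Generalized Games over Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Sultana and Valecha proved that generalized games over Banach spaces with non-ordered, mid-point continuous preference maps have an equilibrium. We give a short proof which needs only a Kakutani-type fixed point theorem. Each player maximizes the Shafer-Sonnenschein distance to the complement of the graph of his preference map. This function is quasi-concave in the alternative, so the best reply map has a fixed point, and mid-point continuity makes that point an equilibrium. The same function also gives an explicit formula for a principal operator of the associated quasi-variational inequality.
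\end{abstract}

\section{Introduction}\label{intro}
Games in which the feasible strategies of a player depend on the choices of the others go back to Debreu \cite{debreu} and Arrow-Debreu \cite{arrow}. Shafer-Sonnenschein \cite{shafer} replaced the objective functions of that model by preference maps, which need not come from complete or transitive relations. To describe the resulting games, let $\Lambda=\{1,\dots,N\}$ be the set of players. Player $\nu$ chooses a strategy $x_\nu$ in a non-empty convex subset $C_\nu$ of a real Banach space $X_\nu$. We write
\begin{equation}
C=\prod_{\nu\in\Lambda}C_\nu,\qquad X=\prod_{\nu\in\Lambda}X_\nu,\qquad x=(x_\nu,x_{-\nu})\in X.
\end{equation}
A generalized game $\Gamma=(X_\nu,K_\nu,P_\nu)_{\nu\in\Lambda}$ is specified by constraint maps $K_\nu:C\rightrightarrows C_\nu$ and preference maps $P_\nu:X\rightrightarrows X_\nu$. Its equilibrium set $\mathbb S(\Gamma)$ consists of the points $\bar x\in C$ such that
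\begin{equation}\label{equilibrium}
\bar x_\nu\in K_\nu(\bar x)\quad\text{and}\quad P_\nu(\bar x)\cap K_\nu(\bar x)=\emptyset\qquad(\nu\in\Lambda).
\end{equation}

The existence theorem in \cite{shafer} concerns Euclidean spaces and preference maps with open graph. Infinite dimensional results were later obtained by Yannelis-Prabhakar \cite{yannelis} and Tan-Yuan \cite{tanyuan}, among others. More recently, Sultana-Valecha \cite[Theorem 5.4]{sv} established existence in Banach spaces under mid-point continuity, a condition adapted from Gorno-Rivello \cite{gorno} which is weaker than openness of the graph. Their proof constructs local bases of a normal cone operator, glues them by a partition of unity and verifies norm-weak$^*$ upper semi-continuity of the result. It then invokes a theorem of Castellani-Giuli \cite{giuli} on quasi-variational inequalities. That theorem rests in turn on a Michael-type selection theorem, Schauder's theorem and Sion's minimax theorem.

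Our aim is to prove \cite[Theorem 5.4]{sv} by a single application of a fixed point theorem, without dual spaces, selections or partitions of unity. The closest earlier argument is that of Shafer-Sonnenschein \cite{shafer}, which Sultana-Valecha also used for projected solutions in $\mathbb R^n$ \cite[Theorem 4.2]{svproj}. We take from it the idea of maximizing the distance to the complement of the graph of $P_\nu$. That argument assumes an open graph, and it passes to the convex hull of the set of maximizers, although convex hulls of compact sets need not be closed in infinite dimensions. We add two elementary observations. First, the distance is quasi-concave in the alternative when $P_\nu$ is convex valued, so no convex hull is needed and the classical best reply argument of \cite{debreu,arrow} applies. Second, mid-point continuity makes the distance positive somewhere on the segment from $x_\nu$ to any preferred point, and this can replace openness of the graph.

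The whole proof consists of Proposition \ref{distance} and Theorem \ref{existence}. Afterwards, in Subsection \ref{variational}, we recover the variational results of \cite{sv} from the same function.

\section{Notations and Definitions}
Finite products of normed spaces carry the maximum norm. We write $B_\nu^*$ for the closed unit ball of the dual space $X_\nu^*$, and $int(A)$, $\overline A$ and $co(A)$ for the interior, closure and convex hull of a set $A$.

Let $T:Y\rightrightarrows Z$ be a multi-valued map between metric spaces, with graph $Gr(T)=\{(y,z)\,|\,z\in T(y)\}$. It is \emph{closed} if $Gr(T)$ is closed in $Y\times Z$. If $T$ has non-empty values, it is \emph{lower semi-continuous} precisely when, for all $y^n\to y$ and $w\in T(y)$, there are $w^n\in T(y^n)$ with $w^n\to w$. A set is \emph{relatively compact in $C_\nu$} if it lies in a compact subset of $C_\nu$.

The only external result in the existence proof is the following form of Kakutani's theorem. It is usually stated for upper semi-continuous maps with closed values. For maps into a compact Hausdorff space, this is equivalent to closedness of the graph \cite[Theorem 17.11]{aliprantis}.

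\begin{theorem}[Himmelberg {\cite[Theorem 2]{himmelberg}}]\label{fixed}
Let $C$ be a non-empty convex subset of a normed space and let $D\subseteq C$ be compact. Every closed map $M:C\rightrightarrows D$ with non-empty convex values has a fixed point $\bar x\in M(\bar x)$.
\end{theorem}

\section{Mid-point Continuous Preference Maps}
We use the continuity notion of \cite[Definition 3.1]{sv}, which originates in \cite{gorno}.

\begin{definition}\label{midpoint}
The map $P_\nu:X\rightrightarrows X_\nu$ is \emph{mid-point continuous with respect to $X_\nu$} if, for all $x\in X$ and $w\in P_\nu(x)$, there are $t\in[0,1)$ and open sets $W\subseteq X$ and $V\subseteq X_\nu$ such that
\begin{equation}\label{joint}
x\in W,\qquad w_t:=tx_\nu+(1-t)w\in V,\qquad W\times V\subseteq Gr(P_\nu).
\end{equation}
It is \emph{lower mid-point continuous} if this holds with \eqref{joint} replaced by $w_t\in int(P_\nu(x))$. It is \emph{upper mid-point continuous} if this holds with \eqref{joint} replaced by $w_t\in P_\nu(x')$ for all $x'$ near $x$.
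\end{definition}

In \cite{sv}, condition \eqref{joint} is identified with the conjunction of the lower and upper properties as part of the definition, and it is \eqref{joint} that is used to construct the principal operator. For completeness we justify this identification, so that our results hold under either reading. A reader who takes \eqref{joint} as the hypothesis can go directly to Section \ref{sec_distance}.

\begin{proposition}\label{readings}
If $P_\nu$ is convex valued and both lower and upper mid-point continuous, then it is mid-point continuous with respect to $X_\nu$.
\end{proposition}
\begin{proof}
Fix $x$ with $P_\nu(x)\neq\emptyset$, and put
\[
Q(x')=P_\nu(x')-x_\nu,\qquad A_n=\bigcap_{\|x'-x\|<1/n}\overline{Q(x')}.
\]
The sets $A_n$ are closed, convex and increasing. Each non-empty $Q(x')$ is convex with non-empty interior, so it has the same interior as its closure. Hence $int(A_n)\subseteq Q(x')$ for $\|x'-x\|<1/n$. It therefore suffices to show that each $y\in Q(x)$ has a multiple $\lambda y$, with $\lambda\in(0,1]$, in some $int(A_m)$.

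Let $z\in Q(x)$. The upper property gives $s_1\in(0,1]$ with $s_1z\in Q(x)\cap A_n$ for large $n$. The lower property gives $s_2\in(0,s_1]$ with $s_2z\in int(Q(x))$, and by openness we may take $s_2<s_1$. The upper property then gives $s_3\in(0,s_2]$ with $s_3z\in A_n$ for large $n$. By convexity, $qz\in A_n$ for some $n$ and some rational $q\in(s_3,s_1)$. Thus countably many closed sets $q^{-1}A_n$ cover $Q(x)$, which has non-empty interior. By Baire's theorem, some $A_n$ has an interior point $a$.

Now let $y\in Q(x)$. By the lower property we may assume $y\in int(Q(x))$, so that $y-\epsilon a\in Q(x)$ for some $\epsilon>0$. Choose $s\in(0,1]$ and $m\geq n$ with $s(y-\epsilon a)\in A_m$. Then
\[
\frac{s}{1+s\epsilon}\,y=\frac{1}{1+s\epsilon}\,s(y-\epsilon a)+\frac{s\epsilon}{1+s\epsilon}\,a\in int(A_m).\qedhere
\]
\end{proof}

\section{Distance Functions for Preference Maps}\label{sec_distance}
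Following Shafer-Sonnenschein \cite{shafer}, we associate with $P_\nu$ the function
\begin{equation}\label{g}
g_\nu(x,z)=\operatorname{dist}\big((x,z),\,(X\times X_\nu)\setminus Gr(P_\nu)\big),\qquad (x,z)\in X\times X_\nu.
\end{equation}
Each of the three assumptions on $P_\nu$ turns into one property of $g_\nu$.

\begin{proposition}\label{distance}
Suppose that $x_\nu\notin P_\nu(x)$ for all $x\in X$, that $P_\nu$ has convex values, and that it is mid-point continuous with respect to $X_\nu$. Then $g_\nu$ is finite and continuous, and for every $x\in X$:
\begin{itemize}
\item[(i)] $g_\nu(x,x_\nu)=0$;
\item[(ii)] the set $\{z\in X_\nu\,|\,g_\nu(x,z)\geq r\}$ is convex for each $r\geq0$;
\item[(iii)] for each $w\in P_\nu(x)$ there is $t\in[0,1)$ with $g_\nu(x,tx_\nu+(1-t)w)>0$.
\end{itemize}
\end{proposition}
\begin{proof}
Since $(x,x_\nu)\notin Gr(P_\nu)$, (i) holds and $g_\nu$ is the distance to a non-empty set, hence finite and continuous. The set in (ii) is $X_\nu$ if $r=0$. If $r>0$, then $g_\nu(x,z)\geq r$ says that the open ball of radius $r$ about $(x,z)$ lies in $Gr(P_\nu)$. Therefore
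\begin{equation}\label{level}
\{z\,|\,g_\nu(x,z)\geq r\}=\bigcap_{\|u\|<r,\ \|v\|<r}\big(P_\nu(x+u)-v\big),
\end{equation}
where $u\in X$ and $v\in X_\nu$. This is an intersection of convex sets. Finally, \eqref{joint} says that $(x,w_t)$ is an interior point of $Gr(P_\nu)$, which is (iii).
\end{proof}

\section{Existence Results}
\subsection{Equilibria of Generalized Games}
We now prove the main theorem of Sultana-Valecha \cite[Theorem 5.4]{sv}.

\begin{theorem}\label{existence}
Suppose that the following hold for each $\nu\in\Lambda$:
\begin{itemize}
\item[(a)] $P_\nu:X\rightrightarrows X_\nu$ has convex values, is mid-point continuous with respect to $X_\nu$, and satisfies $x_\nu\notin P_\nu(x)$ for all $x\in X$;
\item[(b)] $K_\nu:C\rightrightarrows C_\nu$ is closed and lower semi-continuous, its values are non-empty and convex, and $K_\nu(C)$ is relatively compact in $C_\nu$.
\end{itemize}
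Then $\Gamma$ has an equilibrium.
\end{theorem}
\begin{proof}
Choose compact sets $D_\nu$ with $K_\nu(C)\subseteq D_\nu\subseteq C_\nu$, and define the best reply maps $M_\nu:C\rightrightarrows D_\nu$ by
\[
M_\nu(x)=\{z\in K_\nu(x)\,|\,g_\nu(x,z)\geq g_\nu(x,w)\text{ for all }w\in K_\nu(x)\}.
\]
The set $K_\nu(x)$ is closed in $D_\nu$, hence compact. So $M_\nu(x)$ is non-empty, and it is convex by Proposition \ref{distance}(ii).

The map $M_\nu$ is closed, by the usual argument for Berge's maximum theorem. Indeed, let $(x^n,z^n)\in Gr(M_\nu)$ converge to $(x,z)\in C\times D_\nu$. Then $z\in K_\nu(x)$ because $K_\nu$ is closed. Given $w\in K_\nu(x)$, take $w^n\in K_\nu(x^n)$ with $w^n\to w$. Passing to the limit in $g_\nu(x^n,z^n)\geq g_\nu(x^n,w^n)$ gives $g_\nu(x,z)\geq g_\nu(x,w)$, so $z\in M_\nu(x)$.

By Theorem \ref{fixed}, the map $\prod_\nu M_\nu:C\rightrightarrows\prod_\nu D_\nu$ has a fixed point $\bar x$. For each $\nu$ we have $\bar x_\nu\in K_\nu(\bar x)$ and, by Proposition \ref{distance}(i),
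\[
g_\nu(\bar x,z)\leq g_\nu(\bar x,\bar x_\nu)=0\quad\text{for all }z\in K_\nu(\bar x).
\]
If $w\in K_\nu(\bar x)$, the segment from $\bar x_\nu$ to $w$ lies in $K_\nu(\bar x)$, so $g_\nu(\bar x,\cdot)$ vanishes on it. By Proposition \ref{distance}(iii), $w\notin P_\nu(\bar x)$. Hence $\bar x\in\mathbb S(\Gamma)$.
\end{proof}

\begin{remark}
Two conventions are implicit in \cite{sv}: the sets $C_\nu$ are non-empty and convex, and relative compactness is understood in $C_\nu$. Both are hypotheses of the result applied there (\cite{giuli}, Theorem 5 of the arXiv version), and neither can be dropped. For one player in $\mathbb R$, the maps $K(x)=\{1-x\}$ on $C=\{0,1\}$ and $K(x)=\{x/2\}$ on $C=(0,1]$ have no fixed point. When $C_\nu$ is closed, relative compactness in $C_\nu$ and in $X_\nu$ coincide. We do not assume that $C_\nu$ is closed.
\end{remark}

\begin{remark}
With one player and $K(x)\equiv C$ compact, Theorem \ref{existence} gives the existence of maximal elements \cite[Theorem 5.2]{sv}. With $P\equiv\emptyset$ and $K$ single valued it is Schauder's theorem, so an appeal to a fixed point principle is to be expected.
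\end{remark}

\begin{remark}
With \eqref{joint} as the hypothesis, the proof does not use completeness of $X_\nu$. Convexity of $P_\nu(x)$ can also be dropped if $x_\nu\notin co(P_\nu(x))$ for all $x$. In that case, define $g_\nu$ from the map $x\mapsto co(P_\nu(x))$. Properties (i) and (ii) hold as before, and (iii) persists for $w\in P_\nu(x)$ because enlarging the graph can only increase $g_\nu$.
\end{remark}

\subsection{Variational Reformulation with an Explicit Operator}\label{variational}
This subsection is not needed for Theorem \ref{existence}. It shows that the variational results of \cite{sv} also follow quickly from Proposition \ref{distance}. The normal cone operator of $P_\nu$ is
\[
N_{P_\nu}(x)=\{x^*\in X_\nu^*\,|\,\langle x^*,w-x_\nu\rangle\leq0\text{ for all }w\in P_\nu(x)\}.
\]
If $g_\nu(x,z)>0$, then $z+v\in P_\nu(x)$ whenever $\|v\|<g_\nu(x,z)$. Taking the supremum over such $v$, as in the local estimates of \cite{giuli,sv}, we get
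\begin{equation}\label{estimate}
\langle x^*,x_\nu-z\rangle\geq g_\nu(x,z)\,\|x^*\|_*\quad\text{if }x^*\in N_{P_\nu}(x)\text{ and }g_\nu(x,z)>0.
\end{equation}
This suggests the definition
\begin{equation}\label{F}
F_\nu(x)=\{x^*\in B_\nu^*\,|\,\langle x^*,x_\nu-z\rangle\geq g_\nu(x,z)\text{ whenever }g_\nu(x,z)>0\}.
\end{equation}
This map has all the properties that \cite[Proposition 4.4]{sv} obtains by a partition of unity.

\begin{proposition}\label{operator}
Under assumption (a) of Theorem \ref{existence}, the map $F_\nu$ is norm-weak$^*$ upper semi-continuous, and its values are non-empty, convex and weak$^*$ compact. Moreover,
\begin{equation}\label{submap}
F_\nu(x)\subseteq N_{P_\nu}(x)\setminus\{0\}\quad\text{whenever }P_\nu(x)\neq\emptyset.
\end{equation}
\end{proposition}
\begin{proof}
The set $F_\nu(x)$ is the intersection of the weak$^*$ compact ball $B_\nu^*$ with weak$^*$ closed half-spaces, so it is convex and weak$^*$ compact. If $P_\nu(x)=\emptyset$, it equals $B_\nu^*$. Otherwise $P_\nu(x)$ is a convex set with non-empty interior which misses $x_\nu$. The separation theorem then gives $x^*\in N_{P_\nu}(x)$ of norm one, and $x^*\in F_\nu(x)$ by \eqref{estimate}.

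For $x^*\in F_\nu(x)$ and $w\in P_\nu(x)$, take $t$ from Proposition \ref{distance}(iii). Then
\[
(1-t)\langle x^*,x_\nu-w\rangle=\langle x^*,x_\nu-w_t\rangle\geq g_\nu(x,w_t)>0,
\]
which proves \eqref{submap}. Finally,
\[
Gr(F_\nu)=\bigcap_{z\in X_\nu}\big\{(x,x^*)\in X\times B_\nu^*\,\big|\,g_\nu(x,z)\leq\max\{0,\langle x^*,x_\nu-z\rangle\}\big\}.
\]
This set is norm-weak$^*$ closed, since $g_\nu$ is continuous and the pairing is jointly continuous on $B_\nu^*\times X_\nu$ for the weak$^*$ and norm topologies. As $B_\nu^*$ is weak$^*$ compact, $F_\nu$ is upper semi-continuous.
\end{proof}

Put $\mathcal F=\prod_\nu F_\nu$ and $K=\prod_\nu K_\nu$. A point $\bar x\in K(\bar x)$ solves $QVI(\mathcal F,K)$ if some $\bar x^*\in\mathcal F(\bar x)$ satisfies $\sum_\nu\langle\bar x_\nu^*,y_\nu-\bar x_\nu\rangle\geq0$ for all $y\in K(\bar x)$. The next result applies both to \eqref{F} and to the operator of \cite{sv}, so it contains \cite[Theorems 5.1 and 5.3]{sv}.

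\begin{theorem}
Suppose that assumption (a) of Theorem \ref{existence} holds for each $\nu\in\Lambda$, and let $F_\nu:X\rightrightarrows X_\nu^*$ be any maps satisfying \eqref{submap}. Then every solution of $QVI(\mathcal F,K)$ belongs to $\mathbb S(\Gamma)$.
\end{theorem}
\begin{proof}
Let $\bar x$ be a solution, with $\bar x^*$ as above, and suppose that $w\in P_\nu(\bar x)\cap K_\nu(\bar x)$. The choice $y=(w,\bar x_{-\nu})$ gives $\langle\bar x_\nu^*,\bar x_\nu-w\rangle\leq0$. However, $\bar x^*_\nu\in N_{P_\nu}(\bar x)\setminus\{0\}$ by \eqref{submap}. Applying \eqref{estimate} at the point $z=t\bar x_\nu+(1-t)w$ given by Proposition \ref{distance}(iii), we obtain $(1-t)\langle\bar x_\nu^*,\bar x_\nu-w\rangle>0$, a contradiction.
\end{proof}

\end{document}
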